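# A Cube-Root Law for Leave-One-Out and Out-of-Bag Error Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out (LOO) and out-of-bag (OOB) estimates assess a classifier without a test set. For kernel and histogram rules, the classical distribution-free guarantee on the estimation error is of order $n^{-1/4}$, whereas a test set of size $n$ gives $n^{-1/2}$. We show that the worst-case mean absolute error is of order $n^{-1/3}$. More precisely, the worst-case probability of an error larger than $\varepsilon$ is of order $\min\{1,n^{-1/2}\varepsilon^{-3/2}\}$. The upper bound needs no condition on the kernel, the dimension or the distribution, and it extends to nearest neighbor rules. We prove the same law, with an extra factor $\log(nB)$ in the tail, for the OOB estimate of a majority vote of $B$ classifiers with an arbitrary base learner. Lower bounds show that this factor is necessary for large ensembles. The proofs rest on a new LOO inequality that uses stability under resampling many observations at once.

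## 1 Introduction

A reported error rate is useful only if one knows how far it may be from the truth. With a test set of size $n$ the answer is $n^{-1/2}$, for every classifier and every distribution. When labels are scarce, one would rather train on all of them and report the leave-one-out (LOO) estimate or, for ensembles such as random forests, the out-of-bag (OOB) estimate. Each observation then serves for both training and testing. The $n$ losses become dependent, and the test-set guarantee no longer applies.

Distribution-free theory for the LOO estimate goes through stability. Rogers and Wagner (1978) and Devroye and Wagner (1979a) bound its mean squared error by $O(1/n)$ plus a multiple of the probability that deleting one training point changes a prediction. This probability is $O(n^{-1/2})$ for kernel rules, under conditions on the kernel (Devroye and Wagner, 1979b). The same holds for histogram and nearest neighbor rules, uniformly in the partition and the number of neighbors (Devroye et al., 1996, Chapter 24). The resulting error bound is $n^{-1/4}$. Later work refined this second-moment argument (Kearns and Ron, 1999; Bousquet and Elisseeff, 2002; Kumar et al., 2013; Bayle et al., 2020), and it remains the standard tool (Feldman et al., 2026).

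No second-moment bound can improve the rate. Consider the rule that predicts the majority label, with fair coin labels. With probability of order $n^{-1/2}$ the vote is tied and every left-out point is misclassified, so the mean squared error has order $n^{-1/2}$. Yet the *typical* error of this rule is only $n^{-1/2}$. As far as we know, the worst-case mean absolute error, and the width needed for a confidence interval of fixed level, have so far been located only between $n^{-1/2}$ and $n^{-1/4}$.

The corresponding question for ensembles goes back to Breiman (1996, 2001). He reported empirical evidence that the OOB estimate is as accurate as a test set of size $n$, although intervals built on that premise can undercover (Rajanala et al., 2022). Bagging stabilizes the *average* of any bounded base learner (Soloff et al., 2024a). Gan et al. (2022) insert such stability into the variance bound of Bayle et al. (2020), which handles Lipschitz losses. The majority vote is discontinuous, however, and does not inherit this stability (Soloff et al., 2024b).

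In this paper we determine how accurate the two estimates are under zero–one loss, with no assumption on the distribution. In the worst case, each is worth a test set of about $n^{2/3}$ observations.

**Contribution and Organization.** Section 2 defines the estimates and discusses their target. Section 3 proves the upper bounds. We compare an arbitrary rule with an ensemble of resampled copies of itself. The ensemble is stable and is controlled in mean square, while the difference is rare and is controlled in mean. For kernel rules this improves $n^{-1/4}$ to $n^{-1/3}$. For bagging, a further argument separates the Monte Carlo noise of a finite ensemble from its dependence on the data. Section 4 gives matching lower bounds for the whole tail. All proofs are in the Appendix.

## 2 Error Estimation without a Test Set

Let $D=(Z_1,\dots,Z_n)$, $n\ge2$, consist of i.i.d. observations $Z_i=(X_i,Y_i)$ from a distribution $P$ on $\mathcal X\times\{-1,1\}$. Let $Z=(X,Y)$ be an independent test point. We identify a classifier with a real score $g$. Its loss at $(x,y)$ is $\lambda(yg(x))$, where $\lambda(v)=(1-\operatorname{sgn}v)/2$ and $\operatorname{sgn}0=0$, so a tie counts as half an error. Its risk is $L(g)=\int\lambda(yg(x))\,dP$.

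**Background: the LOO estimate.** Let $g$ be trained on $D$, and let $g_{-i}$ be trained without $Z_i$. Write $\ell_i(z;D)=\lambda(yg_{-i}(x))$ and
$$\hat L=\frac1n\sum_{i=1}^n\ell_i(Z_i;D),\qquad \bar L=\frac1n\sum_{i=1}^n\int\ell_i(z;D)\,P(dz).\tag{1}$$

A *kernel rule* has score $\sum_jK(x,X_j)Y_j$ for a fixed measurable function $K$. Histogram and moving-window rules are cases in which $K$ takes values in $\{0,1\}$. More generally, a function of the data has *order $d$* if it is a sum of terms that each involve at most $d$ observations. A rule has order $d$ if its score has order $d$ at every $x$. The *$k$-nearest neighbor rule* sums the labels of the $k$ closest training points. Distance ties are broken by independent uniform marks, which we regard as part of the observations.

**Background: the OOB estimate.** Bagging draws $B$ independent bags, each consisting of $m$ uniform draws from $[n]=\{1,\dots,n\}$, with or without replacement. Let $S_b$ be the set of indices in bag $b$. A base learner receives the sampled observations and an independent seed, and returns $h_b:\mathcal X\to\{-1,1\}$. The seed accounts for any further randomization, such as feature subsampling. The ensemble and its OOB sub-ensembles are
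$$g=\sum_{b=1}^Bh_b,\qquad g_{-i}=\sum_{b:\,i\notin S_b}h_b.$$
With these scores, $\hat L$ in (1) is the OOB estimate. We impose one condition on the bags and none on the base learner.

**Assumption 1 (Inclusion probability).** For a constant $\kappa>0$, the probability $p=\mathbb P(i\in S_b)$ lies in $[\kappa,1-\kappa]$.

The usual bootstrap has $p\approx0.632$, and half-sampling has $p=1/2$.

### 2.1 On the Interpretation of the Target

The quantity $\bar L$ is the customary target in the theory of cross-validation (Kumar et al., 2013; Bayle et al., 2020). It is exactly the risk of predicting with $g_{-i}$ for a fresh uniform index $i$. The next result relates it to the risk of a single classifier. Throughout, $c$ and $C$ are positive constants whose values may change. They are absolute, except that in statements about bagging they may depend on $\kappa$.

**Proposition 1.**

(a) *For kernel rules with $K\in\{0,1\}$, and for $k$-nearest neighbor rules with odd $k<n$, we have $\mathbb E|\bar L-L(g)|\le C/\sqrt n$.*

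(b) *For every permutation-invariant rule of order $d$, we have $\mathbb E|\bar L-L(g_{-n})|\le Cd/\sqrt n$.*

(c) *For bagging under Assumption 1 and every $\theta>0$,*
$$\mathbb E|\bar L-L(g)|\le\mathbb P(|g(X)|\le\theta B)+\frac{C}{\theta^2\min\{n,B\}}.$$

The gaps in (a) and (b) are smaller than the rates below. In (c), for $B\ge n$ and $\theta=n^{-1/3}$, the gap is $O(n^{-1/3})$ plus the probability of a nearly tied vote.

**Remark 1 (Why the targets differ).** In (b), $g_{-n}$ cannot be replaced by $g$. Give label $-1$ and kernel weight $n-3/2$ to a region of probability $1/n$, and label $1$ and weight $1$ to the rest. If exactly one observation falls in that region, then $L(g)=1/n$ and $\hat L=1$. In (c), the first term cannot be dropped. Take $Y\equiv1$, let each $h_b$ be a fair random constant, and let $B$ be large and odd. Then $L(g)\in\{0,1\}$, while the conditional mean of $\hat L$ given the votes stays away from $0$ and $1$ whenever $|g|\le\sqrt B$.

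## 3 Accuracy of the LOO and OOB Estimates

We first give an inequality for arbitrary rules. We then apply it to local rules and extend it to bagging.

**Notation.** For $\eta\in(0,1]$, the data set $D^\eta$ is obtained by replacing each observation of $D$, independently with probability $\eta$, by a fresh draw from $P$.

### 3.1 Guarantees for Arbitrary Rules

In this subsection, $\ell_i(z;D)$ may be any measurable function with values in $[0,1]$ that does not depend on $Z_i$.

**Definition 1 (Resampling instability).**
$$\beta(\eta)=\frac1n\sum_{i=1}^n\mathbb E\big|\ell_i(Z;D)-\ell_i(Z;D^\eta)\big|.$$

This is the noise sensitivity of the loss, in the sense of Benjamini et al. (1999). Liang and Barber (2025) use a related multi-point stability for predictive inference.

**Theorem 1 (LOO accuracy from resampling stability).** *For every $\eta\in(0,1]$, we can write $\hat L-\bar L=\Delta_1+\Delta_2$ with*
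$$\mathbb E|\Delta_1|\le2\beta(\eta),\qquad\mathbb E\Delta_2^2\le\frac1{4n}+\frac{\beta(\eta)}{2n\eta}.\tag{2}$$
*Consequently, suppose that $\beta(\eta)\le a\sqrt\eta$ for some $a\ge1$ and all $\eta\in[1/n,1]$. Then for all $\varepsilon>0$,*
$$\mathbb E|\hat L-\bar L|\le3\Big(\frac{a^2}{n}\Big)^{1/3},\qquad\mathbb P(|\hat L-\bar L|>\varepsilon)\le\frac{7a}{\sqrt n\,\varepsilon^{3/2}}.\tag{3}$$

**Remark 2 (Choice of $\eta$).** Letting $\eta\to0$ in (2) recovers the classical mean-square bound in terms of one-point stability. The gain in (3) comes from resampling about $n^{1/3}$ observations. Under the hypothesis, the effect of resampling grows only like the square root of their number. The resampling occurs in the proof only, and the estimate is unchanged.

### 3.2 Kernel, Histogram and Nearest Neighbor Rules

**Theorem 2 (Cube-root law for LOO).** *For every distribution $P$, the bounds (3) hold*

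(a) *with $a=2$ for every kernel rule;*

(b) *with $a=10d$ for every rule of order $d\ge1$;*

(c) *with an absolute constant $a$ for every $k$-nearest neighbor rule with odd $k\le n/4$.*

In particular, every kernel rule satisfies $\mathbb E|\hat L-\bar L|\le5n^{-1/3}$. The interval $\hat L\pm(14/\alpha)^{2/3}n^{-1/3}$ covers $\bar L$ with probability at least $1-\alpha$.

By Proposition 1(a), we also have $\mathbb E|\hat L-L(g)|=O(n^{-1/3})$ for histogram and moving-window rules and for the rules in (c). The same conclusion holds for any kernel rule whose prediction changes with probability $O(n^{-1/2})$ when one point is deleted, which is the property behind the classical $n^{-1/4}$ bound. Integrating the tail in (3) recovers the mean squared error $O(n^{-1/2})$.

### 3.3 Bagged Majority Votes with Arbitrary Base Learners

Theorem 1 does not directly give a useful bound for a finite ensemble. Replacing one observation retrains a constant fraction of the base classifiers, and this can change the vote with constant probability. The cube-root law nevertheless holds.

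**Theorem 3 (Cube-root law for OOB).** *Under Assumption 1, for every distribution, every base learner, every $B\ge1$ and every $\varepsilon>0$,*
$$\mathbb E|\hat L-\bar L|\le C\Big(\frac{\log^2(nB)}n\Big)^{1/3},\qquad\mathbb P(|\hat L-\bar L|>\varepsilon)\le\frac{C\log(nB)}{\sqrt n\,\varepsilon^{3/2}}.$$

The probability is over both the data and the ensemble. The proof writes the vote as its conditional mean plus Monte Carlo noise, and resamples the data only in the mean. The mean is close to a function of order $O(\log(nB))$. The unstable parts of the noise at two different observations come from disjoint sets of bags, and so contribute little covariance.

Theorem 2(b), Theorem 3 and the case $d>1$ of Proposition 1(b) use the recent proof of the asymptotic Gotsman–Linial conjecture (OpenAI, 2026). Theorem 2(a) and (c) need only the theorem of Peres (2004). Both results are stated in Section A.3.

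## 4 Worst-Case Studies

In all examples of this section, $Y$ is a fair sign independent of $X$. Every classifier then has risk $1/2$, so the lower bounds apply to each of the targets in Section 2.1.

**Theorem 4 (Matching lower bounds).** *Let $n\ge C$ and $0<\varepsilon\le1/64$. In each case below, there are a distribution and a rule of the stated kind such that*
$$\mathbb P\big(|\hat L-\tfrac12|>\varepsilon\big)\ge c\min\Big\{1,\frac{a}{\sqrt n\,\varepsilon^{3/2}}\Big\}.$$

(a) *LOO for a rule of order $d\ge1$, with $a=d$. For $d=1$ the rule is a histogram rule.*

(b) *OOB for a bagged histogram rule, with $a=1$, provided that $B\ge Cn\max\{\varepsilon,n^{-1/3}\}\log n$.*

(c) *OOB for some base learner, with $a=\log B$, provided that $B\ge n^{16}$.*

*Parts (b) and (c) hold for every sampling scheme satisfying Assumption 1.*

Take $\varepsilon=\min\{1/64,(a^2/n)^{1/3}\}$ and combine with Section 3. This gives the following worst-case orders of $\mathbb E|\hat L-\bar L|$.

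| Estimate and class | Worst-case order |
|---|---|
| LOO, histogram rules or kernel rules | $n^{-1/3}$ |
| LOO, rules of order $d$ | $\min\{1,(d^2/n)^{1/3}\}$ |
| OOB, $Cn^{2/3}\log n\le B\le n^{16}$ | $n^{-1/3}$, up to a factor $\log^{2/3}n$ |
| OOB, $B\ge n^{16}$ | $\min\{1,(\log^2B/n)^{1/3}\}$ |

The histogram example explains the exponent. Use $n^{1/3}$ cells with about $n^{2/3}$ points each. A given cell is tied with probability of order $n^{-1/3}$, so some cell is tied with constant probability. Every left-out point in that cell is misclassified, which moves $\hat L$ by order $n^{-1/3}$.

## 5 Discussion

We have determined the worst-case tail of the LOO error for kernel and histogram rules, and of the OOB error for large bagged ensembles. The classical mean-square rate is driven by rare events and overstates the typical error. The test-set rate understates it, even for a bagged histogram. The exponent $1/3$ has also been conjectured, for a different reason, for LOO in high-dimensional least absolute deviations regression (arXiv:2612.41595).

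Several questions are outside our results. We do not give a matching lower bound for nearest neighbor rules. We do not claim that Theorem 3 is sharp for $B$ below $n^{2/3}\log n$, and a logarithmic gap remains in the third row of the table. Our treatment of bagging is limited to two classes and to bags that contain a constant fraction of the data. Finally, the constants are not optimized, and intervals that adapt to the observed frequency of near ties could be much shorter.

## Appendix A. Additional Theoretical Results and Proofs

### A.1 Preliminaries

Let $\|\cdot\|$ denote the $L^2$ norm. Let $\mathbb E_j$ integrate out $Z_j$, and put $\Pi_j=\mathrm{Id}-\mathbb E_j$. The $\Pi_j$ are commuting orthogonal projections. A square-integrable function $F(D)$ has the orthogonal Hoeffding decomposition $F=\sum_{A\subseteq[n]}F_A$. Here $F_A$ depends only on $(Z_j)_{j\in A}$, and $\Pi_jF=\sum_{A\ni j}F_A$. We write
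$$F^\eta(D)=\mathbb E[F(D^\eta)\mid D]=\sum_A(1-\eta)^{|A|}F_A.$$

**Lemma 1.** *For square-integrable $u,w$ and $i\ne j$,*
$$\mathbb E[\Pi_iu\cdot\Pi_jw]\le\tfrac12\big(\|\Pi_ju\|^2+\|\Pi_iw\|^2\big).\tag{4}$$
*If $F$ takes values in $[0,1]$, then*
$$\sum_j\|\Pi_jF^\eta\|^2\le\frac{\mathbb E|F(D)-F(D^\eta)|}{2\eta}.\tag{5}$$

*Proof.* The left side of (4) equals $\mathbb E[\Pi_i\Pi_ju\cdot\Pi_i\Pi_jw]$, which is at most $\|\Pi_ju\|\,\|\Pi_iw\|$.

For (5), note that $s\eta(1-\eta)^{s-1}\le1-(1-\eta)^s$ for integers $s\ge1$. The two sides are the probabilities of exactly one success and at least one success in $s$ trials. Hence
$$\sum_j\|\Pi_jF^\eta\|^2=\sum_A|A|(1-\eta)^{2|A|}\|F_A\|^2\le\frac1\eta\sum_A\big(1-(1-\eta)^{|A|}\big)\|F_A\|^2=\frac{\mathbb E(F(D)-F(D^\eta))^2}{2\eta}.$$
Finally, $|F(D)-F(D^\eta)|\le1$. ∎

Inequality (4) is the usual covariance step in the analysis of cross-validation (Kumar et al., 2013; Bayle et al., 2020). Applying it to an automatically stable subsample average is the technique of Gan et al. (2022).

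### A.2 Proof of Theorem 1

For fixed $z$, let $\ell_i^\eta(z;D)=\mathbb E[\ell_i(z;D^\eta)\mid D]$. This function does not depend on $Z_i$. Put $u_i=\ell_i^\eta(Z_i;D)$ and
$$\Delta_1=\frac1n\sum_i\Pi_i\big(\ell_i(Z_i;D)-u_i\big),\qquad\Delta_2=\frac1n\sum_i\Pi_iu_i.$$
Then $\Delta_1+\Delta_2=\hat L-\bar L$. Since $\mathbb E|\Pi_iF|\le2\mathbb E|F|$, Jensen's inequality gives $\mathbb E|\Delta_1|\le2\beta(\eta)$.

Next, $\|\Pi_iu_i\|^2\le1/4$. Apply (4) to the cross terms, and then (5) for each fixed test point, to obtain
$$n^2\,\mathbb E\Delta_2^2\le\frac n4+\sum_i\sum_{j\ne i}\|\Pi_ju_i\|^2\le\frac n4+\frac{n\beta(\eta)}{2\eta}.$$
This proves (2).

For the first bound in (3), put $\delta=(a^2/n)^{1/3}$. We may assume that $\delta\le1$. Then $\eta=(an)^{-2/3}$ lies in $[1/n,1]$, and (2) gives
$$\mathbb E|\hat L-\bar L|\le2\delta+\sqrt{\delta^2/4+\delta^2/2}\le3\delta.$$

The tail bound is trivial unless $1/n\le\varepsilon\le1$. In that range, take $\eta=1/(n\varepsilon)$. Markov's and Chebyshev's inequalities at level $\varepsilon/2$ give
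$$\mathbb P(|\hat L-\bar L|>\varepsilon)\le\frac{4a\sqrt\eta}{\varepsilon}+\frac1{n\varepsilon^2}+\frac{2a}{n\sqrt\eta\,\varepsilon^2}\le\frac{7a}{\sqrt n\,\varepsilon^{3/2}}.\qquad∎$$

### A.3 Proof of Theorem 2

For a Boolean function $\phi$ on the uniform cube $\{-1,1\}^N$, let $\mathrm{NS}_\eta(\phi)$ be the probability that its value changes when each bit is flipped independently with probability $\eta$. Its average sensitivity is the expected number of single-bit flips that change its value. We use two known results about $\phi=\mathbf 1\{Q<0\}$, where $Q$ is a real polynomial.

- **Peres (2004).** If $\deg Q\le1$, then $\mathrm{NS}_\eta(\phi)\le2\sqrt\eta$ for $\eta\le1/2$.
- **OpenAI (2026).** If $\deg Q\le d$ with $1\le d\le N$, then the average sensitivity of $\phi$ is at most $8d\sqrt N$. (For $d>N$ this bound is trivial.)

**Lemma 2.** *If $F(D)$ has order $d\ge1$, then $\mathbf 1\{F(D)<0\}$ and $\mathbf 1\{F(D^\eta)<0\}$ differ with probability at most $10d\sqrt\eta$. For $d=1$ the bound is $2\sqrt\eta$.*

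*Proof.* We may assume that $\eta\le1/2$. Draw two independent candidates for each observation, and choose between them by uniform signs $\sigma\in\{-1,1\}^n$. Flipping each sign with probability $\eta$ produces the pair $(D,D^\eta)$. Given the candidates, $F$ is a polynomial of degree at most $d$ in $\sigma$. This settles $d=1$.

For general $d$ we use the standard block reduction (Peres, 2004; Diakonikolas et al., 2014). Put $N=\lfloor1/\eta\rfloor\ge2/(3\eta)$. Assign the coordinates independently and uniformly to $N$ blocks, and multiply the coordinates in each block by a common uniform sign. As a function of the block signs, $F$ still has degree at most $d$. Flipping one random block flips each coordinate independently with probability $1/N$. Noise sensitivity is nondecreasing on $[0,1/2]$, so
$$\mathrm{NS}_\eta\le\mathrm{NS}_{1/N}\le8d/\sqrt N\le10d\sqrt\eta.\qquad∎$$

**Parts (a) and (b).** We have $\lambda(v)=\frac12(\mathbf 1\{v<0\}+1-\mathbf 1\{-v<0\})$. Apply Lemma 2 to $\pm yg_{-i}(x)$ for each test point, and then apply Theorem 1.

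**Part (c).** Fix $i$ and the test point, and write $k=2r-1$. Give each training point a *position*: the probability that a fresh point is closer to the test point in the tie-broken order. Positions are uniform on $[0,1]$. Discard all points with position above $1/2$. Except with probability $Ce^{-cn}$, this changes neither the vote of $D$ nor that of $D^\eta$.

Let $A_+$ and $A_-$ be the $r$th smallest remaining positions with label $1$ and label $-1$, or $\infty$ if there are too few. Define $A_\pm'$ from $D^\eta$ in the same way. Outside the exceptional event, the two votes are positive exactly when $A_+<A_-$ and $A_+'<A_-'$, respectively.

Condition on which training points are resampled, and let $\eta'$ be their fraction. The kept, removed and added points form three independent samples. A sample of size $N$ leaves $\mathrm{Bin}(N,1/2)$ points after discarding. By Stirling's formula,
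$$\frac{\mathbb P(\mathrm{Bin}(N,1/2)=s)}{\mathbb P(\mathrm{Poi}(N/2)=s)}=\frac{\mathbb P(\mathrm{Poi}(N/2)=N-s)}{\mathbb P(\mathrm{Poi}(N)=N)}\le C.$$
At the cost of a constant factor in probabilities, we may therefore replace the three samples by independent Poisson processes. Then $(A_+,A_+')$ is independent of $(A_-,A_-')$.

If $\mathbf 1\{A_+<A_-\}\ne\mathbf 1\{A_+'<A_-'\}$, then one of these indicators differs from $\mathbf 1\{A_+'<A_-\}$. Condition on $A_-$ in the first case and on $A_+'$ in the second. Each event then has the form
$$\mathbf 1\{M_0+M_1\ge r\}\ne\mathbf 1\{M_0+M_2\ge r\},$$
where $M_0,M_1,M_2$ are independent Poisson variables with means $(1-\eta')t$, $\eta't$ and $\eta't$ for some $t\ge0$. This event has probability at most $2\sqrt{\eta'}$, by Lemma 2 applied to sums of $N\to\infty$ Bernoulli$(t/N)$ variables.

Since $\mathbb E\sqrt{\eta'}\le\sqrt\eta$, we get $\beta(\eta)\le C\sqrt\eta+Ce^{-cn}\le C\sqrt\eta$ for $\eta\ge1/n$. Theorem 1 completes the proof. ∎

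### A.4 Proof of Theorem 3

We may assume that $n$ exceeds a constant depending on $\kappa$. Let $S$ be a generic bag. Under both sampling schemes, its inclusion indicators are negatively associated (Dubhashi and Ranjan, 1998), so $\mathbb P(A\subseteq S)\le p^{|A|}$. Put $p_2=\mathbb P(i,j\in S)$ for $i\ne j$. Using also $\operatorname{Var}|S|\ge0$, we have
$$p^2-\frac{p(1-p)}{n-1}\le p_2\le p^2.\tag{6}$$

We need the following lemma, which is proved in Section A.5.

**Lemma 3.** *Let $G$ be a sum of $N\ge0$ i.i.d. variables in $\{-1,0,1\}$, each with mean $\mu$ and with probability $p_0$ of being zero. Let $U$ be independent and uniform on $(-1/2,1/2)$. The following hold, with constants depending only on a positive lower bound for $p_0(1-p_0)$.*

(a) *The density of $G-N\mu+U$ at $u$ is at most $C(N+1)^{-1/2}\exp\{-cu^2/(N+1)\}$.*

(b) *If $\mu$ is changed to $\mu'$ with $p_0$ fixed, the distribution function of $G-N\mu+U$ changes by at most $C|\mu-\mu'|$ in supremum norm.*

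Define the OOB vote, its conditional mean per bag, and its noise by
$$T_i(z)=yg_{-i}(x),\qquad f_i(z;D)=\frac{\mathbb E[T_i(z)\mid D]}B,\qquad R_i(z)=T_i(z)-Bf_i(z;D)+U.$$
Let $I_i(u,z;D)=\mathbf 1\{Bf_i(z;D)+u<0\}$. Let $I_i^\eta$ be its smoothing in $D$, with $(u,z)$ held fixed. Since $T_i$ is an integer, the OOB loss is $\ell_i(z)=\mathbb E_UI_i(R_i(z),z;D)$. We compare it with
$$\tilde\ell_i(z)=\mathbb E_UI_i^\eta(R_i(z),z;D).$$
Neither function depends on $Z_i$. Put
$$\xi_i=\tilde\ell_i(Z_i)-\int\tilde\ell_i\,dP,\qquad\Delta_2=\frac1n\sum_i\xi_i,\qquad\Delta_1=\hat L-\bar L-\Delta_2.$$

By Lemma 3(a) with $p_0=p$, the law of $R_i(z)$ given $D$ is at most the deterministic measure
$$\nu(du)=CB^{-1/2}e^{-cu^2/B}\,du,$$
whose total mass is at most $C$.

**Step 1: the mean vote.** Fix $i$ and $z$, and suppress them from $f_i$ and $I_i$. For a fixed bag and seed, $v=\mathbf 1\{i\notin S\}\,yh(x)$ depends only on the observations in $S$. Hence $v_A=0$ unless $A\subseteq S$. The Cauchy–Schwarz inequality over the bag and seed gives $\|f_A\|^2\le p^{|A|}\,\mathbb E\|v_A\|^2$. Therefore
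$$\sum_Ap^{-|A|}\|f_A\|^2\le1,\qquad\sum_j\|\Pi_jf\|^2\le\max_{s\ge1}sp^s\le C.\tag{7}$$
This damping of interactions by bagging is well known (Buja and Stuetzle, 2006).

Let $d=\lceil\log(nB)/\log(1/p)\rceil$ and $f^{\le d}=\sum_{|A|\le d}f_A$. By (7), $\|f-f^{\le d}\|\le(nB)^{-1/2}$. The indicators of $Bf+u<0$ and $Bf^{\le d}+u<0$ differ only for $u$ in an interval of $\nu$-measure at most $C\sqrt B\,|f-f^{\le d}|$. Use this for both $D$ and $D^\eta$, and apply Lemma 2 to $Bf^{\le d}+u$. For $\eta\ge1/n$ we obtain
$$\int\mathbb E|I(u;D)-I(u;D^\eta)|\,\nu(du)\le Cn^{-1/2}+Cd\sqrt\eta\le a\sqrt\eta,\qquad a=C\log(nB).\tag{8}$$

**Step 2: bounding $\Delta_1$.** Domination by $\nu$ and (8) give
$$\mathbb E|\ell_i(z)-\tilde\ell_i(z)|\le\int\mathbb E|I(u;D)-I^\eta(u;D)|\,\nu(du)\le a\sqrt\eta.$$
Hence $\mathbb E|\Delta_1|\le2a\sqrt\eta$.

**Step 3: separating the bags.** Fix $i\ne j$, and assign a type to each bag.

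- A bag that contains neither index has type $0$.
- A bag that contains $j$ but not $i$ has type $i$, and a bag that contains $i$ but not $j$ has type $j$.
- A bag that contains both receives type $i$ or type $j$ by a fair coin.

Let $\mathcal G$ be generated by all the types, together with the index sequences and seeds of the bags of type $0$. It is independent of $D$. The function $T_i$ uses only bags of types $0$ and $i$, and $T_j$ uses only types $0$ and $j$. Thus $\xi_i$ and $\xi_j$ are independent given $(\mathcal G,D)$.

Put $w_{ij}=\mathbb E[\tilde\ell_i(Z_i)\mid\mathcal G,D]$, and define $w_{ji}$ symmetrically. Then $\mathbb E[\xi_i\mid\mathcal G,D]=\Pi_iw_{ij}$. Applying (4) given $\mathcal G$ yields
$$\mathbb E\xi_i\xi_j\le\tfrac12\big(\|\Pi_jw_{ij}\|^2+\|\Pi_iw_{ji}\|^2\big).\tag{9}$$

**Step 4: the effect of one observation.** Fix the value $z$ of $Z_i$, and let $D'$ be $D$ with $Z_j$ redrawn. Write $Q_D$ for the law of $R_i(z)$ given $(\mathcal G,D)$. Then
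$$w_{ij}(D)-w_{ij}(D')=\int\big(I^\eta(u;D)-I^\eta(u;D')\big)\,Q_D(du)+\int I^\eta(u;D')\,(Q_D-Q_{D'})(du).$$
Call the two terms $E_{1j}$ and $E_{2j}$.

The average of $Q_D$ over $\mathcal G$ is at most $\nu$. Jensen's inequality, (5) and (8) therefore give
$$\sum_{j\ne i}\mathbb EE_{1j}^2\le2\int\sum_j\|\Pi_jI^\eta(u;\cdot)\|^2\,\nu(du)\le\frac a{\sqrt\eta}.$$

For the second term, let $N\sim\mathrm{Bin}(B,\rho)$ be the number of bags of type $i$, where $\rho=p-p_2/2$. Given $(\mathcal G,D)$, their contributions to $T_i(z)$ are i.i.d. in $\{-1,0,1\}$. Each is zero with probability $p_0=p_2/(2\rho)$. By (6), the numbers $\rho$, $p_0$ and $1-p_0$ are bounded below. Let $G$ be the sum of these contributions, and let $\mu(D)$ be the mean of one of them.

Bags of type $0$ do not use $Z_j$. Hence $f(D)-f(D')=\rho\{\mu(D)-\mu(D')\}$, and
$$R_i(z)=s+(G-N\mu+U)+(N-B\rho)\mu,$$
where $s$ is determined by $(\mathcal G,D)$ and does not depend on $Z_j$.

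The function $I^\eta(\cdot\,;D')$ is a mixture of indicators of half-lines. So $|E_{2j}|$ is at most the supremum distance between the distribution functions of $Q_D$ and $Q_{D'}$. Use Lemma 3(b) for the middle term of $R_i(z)$, and the density bound of Lemma 3(a) for the last term. This gives
$$|E_{2j}|\le C|f(D)-f(D')|\Big(1+\frac{|N-B\rho|}{\sqrt{N+1}}\Big).$$
The variable $N$ is independent of $(D,D')$. Splitting at $N=B\rho/2$ and using the Chernoff bound shows that
$$\mathbb E\frac{(N-B\rho)^2}{N+1}\le2+B^2e^{-B\rho/8}\le C.$$
By (7), it follows that $\sum_{j\ne i}\mathbb EE_{2j}^2\le C$.

**Step 5: conclusion.** Integrating over $z$, we have $\|\Pi_jw_{ij}\|^2=\frac12\mathbb E(E_{1j}+E_{2j})^2$. Also $\mathbb E\xi_i^2\le1/4$. Summing (9) over all pairs gives
$$\mathbb E\Delta_2^2\le\frac Cn+\frac{a}{n\sqrt\eta}.$$
Together with Step 2, this is (2) up to constants, with $a\sqrt\eta$ in place of $\beta(\eta)$. The two choices of $\eta$ in Section A.2 complete the proof. ∎

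### A.5 Proof of Lemma 3

Let $V,V'$ be independent summands. They differ by exactly one with probability $2p_0(1-p_0)$. For $|t|\le\pi$, this gives
$$|\mathbb Ee^{\mathrm itV}|^2=\mathbb E\cos t(V-V')\le1-2p_0(1-p_0)(1-\cos t)\le e^{-ct^2}.$$
By Fourier inversion, the mass function $q_N$ of $G$ satisfies
$$\max_sq_N(s)\le\frac C{\sqrt{N+1}},\qquad\max_s|q_N(s+1)-q_N(s)|\le\frac C{N+1}.\tag{10}$$

(a) The density at $u$ is $q_N(s)$, where $s$ is the integer nearest to $u+N\mu$. Split $G$ into two sums of nearly equal length. If $G=s$, one of them is at least $|s-N\mu|/2$ from its mean. Apply Hoeffding's inequality to that sum and the first bound in (10) to the other.

(b) Assume that $N\ge1$. Let $F$ be the distribution function of $U$ plus $N-1$ summands. Fix $x$, and put $y=x+N\mu$. The law of one summand has derivative $(\delta_1-\delta_{-1})/2$ in $\mu$. The function $\mu\mapsto\mathbb P_\mu(G+U\le x+N\mu)$ is continuous and piecewise polynomial, with derivative
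$$N\Big\{\mathbb EF'(y-V)-\frac{F(y+1)-F(y-1)}2\Big\}.$$
Both terms in braces are averages of $F'$ over points of $[y-1,y+1]$. By (10), $F'$ varies by at most $C/N$ on that interval. The derivative is therefore bounded by $C$. ∎

### A.6 Proof of Theorem 4

It suffices to treat $\varepsilon\ge n^{-1/3}$, since the case $\varepsilon=n^{-1/3}$ implies the claim for smaller values. Set
$$H=\lfloor1/(32\varepsilon)\rfloor\ge2,\qquad M=n/H\in[32n\varepsilon,64n\varepsilon].$$
Let $r=\min\{r_0,\lfloor\sqrt n\,\varepsilon^{3/2}\rfloor\}$. Here $r_0=\lfloor(d+3)/4\rfloor$ in (a), $r_0=1$ in (b), and $r_0=\lfloor c_1\log B\rfloor$ in (c), for a small constant $c_1$ chosen below. Then $r\ge1$ and $r^2\le2^{-17}M$.

**The distribution and the score.** The feature $X$ has three independent components: a uniform cell in $[H]$, a uniform vector $\omega\in\{-1,1\}^r$, and a uniform identifier in $[0,1]$. When $r=1$ we take $\omega\equiv1$ instead. The label is an independent fair sign. In either case, the vectors $V_j=Y_j\omega_j$ are i.i.d. uniform on $\{-1,1\}^r$.

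For a point $x$ with vector $\omega$, let $s_l$ be the sum of $V_{jl}$ over the training points in the cell of $x$. Define
$$F(x)=\sum_{l=1}^r\omega_ls_l\prod_{l'\ne l}s_{l'}^4.\tag{11}$$
This score has order $4r-3$, and for $r=1$ it is the histogram rule. Let $F_{-i}$ denote the score computed without $Z_i$.

**Step 1: tied cells.** Call a cell *regular* if its number $N$ of observations is even and lies in $[M/2,2M]$. The count is even with probability at least $1/2$. By Chebyshev's inequality, it leaves the interval with probability at most $4/M\le1/4$. The expected fraction of regular cells is thus at least $1/4$. Consequently,
$$\mathbb P(\text{at least }H/8\text{ cells are regular})\ge1/7.\tag{12}$$

Call a regular cell *tied* if, for the full sample, $s_{l_0}=0$ for exactly one index $l_0$, and
$$\sum_{l\ne l_0}(|s_l|-1)^{-3}\le\tfrac12,\qquad\prod_{l\ne l_0}(|s_l|-1)\ge(e^{-8}\sqrt N)^{r-1}.\tag{13}$$
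Given the cell assignments, the $s_l$ of a regular cell are independent sums of $N$ fair signs. Each is zero with probability at least $(2N)^{-1/2}$, and takes any given value with probability at most $N^{-1/2}$. Summing over the odd values of $|s_l|-1$ gives
$$\mathbb E\big[(|s_l|-1)^{-3};\,s_l\ne0\big]\le\frac{2.5}{\sqrt N},\qquad\mathbb E\Big[\log_+\frac{\sqrt N}{|s_l|-1};\,s_l\ne0\Big]\le2.$$
Given $s_{l_0}=0$, a union bound and Markov's inequality show that the remaining requirements fail with probability at most $6r/\sqrt N+1/4\le1/2$. The events for different $l_0$ are disjoint. Each regular cell is therefore tied with conditional probability at least
$$\frac r{2\sqrt{2N}}\ge\frac r{4\sqrt M}.\tag{14}$$

Let $Z_i$ lie in a tied cell, and put $t_l=s_l-V_{il}$. Then $V_{il_0}/t_{l_0}^3=-1$, so (13) gives
$$Y_iF_{-i}(X_i)=\Big(\prod_lt_l^4\Big)\sum_l\frac{V_{il}}{t_l^3}\le-\gamma,\qquad\gamma=\tfrac12\big(e^{-8}\sqrt{M/2}\big)^{4(r-1)}.\tag{15}$$
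Thus the rule (11) misclassifies every left-out point of a tied cell.

**Step 2: the other cells do not cancel the error.** Let $\mathcal F$ be generated by the cell assignments, the identifiers, and any bags and seeds. For a cell $t$ with $N_t$ observations, put
$$W_t=\sum_{i\text{ in cell }t}\operatorname{sgn}\big(Y_ig_{-i}(X_i)\big),\qquad\text{so that}\qquad\hat L-\frac12=-\frac1{2n}\sum_tW_t.$$
In all three constructions, predictions in a cell depend, given $\mathcal F$, only on the data in that cell. The $W_t$ are therefore independent given $\mathcal F$. They have conditional mean zero because each $Y_i$ is a fair sign independent of its prediction.

Put $\tau=r/(8\sqrt M)$. We will verify in each case that, outside an $\mathcal F$-event of probability at most $1/14$,
$$\mathbb P(W_t=-N_t\mid\mathcal F)\ge\tau\quad\text{for every regular cell }t.\tag{16}$$

Granting this, the event in (12) and property (16) hold together with probability at least $1/14$. Condition on such an outcome of $\mathcal F$, and let $(W_t')$ be an independent copy of $(W_t)$. Markov's inequality for $N_t-W_t'\ge0$ gives $\mathbb P(W_t'\ge-N_t/2)\ge1/3$. So each regular cell has $|W_t-W_t'|\ge M/4$ with probability at least $\tau/3$. By symmetrization and Lévy's inequality for independent symmetric variables,
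$$\mathbb P\Big(\Big|\sum_tW_t\Big|\ge\frac M8\Big)\ge\frac12\,\mathbb P\Big(\Big|\sum_t(W_t-W_t')\Big|\ge\frac M4\Big)\ge\frac14\,\mathbb P\Big(\max_t|W_t-W_t'|\ge\frac M4\Big)\ge\frac{1-e^{-H\tau/24}}4.$$
Now $M/(16n)\ge2\varepsilon$ and $H\tau\ge cr/(\sqrt n\,\varepsilon^{3/2})$. By the choice of $r$, the theorem follows from (16).

**Part (a).** For the rule (11), property (16) follows from (14) and (15).

**A criterion for bagging.** Let $\mathcal E$ be the event that $T_i(Z_i)\ge0$ for some $Z_i$ in a tied cell, with $T_i$ and $f_i$ as in Section A.4. It suffices to show that $\mathbb P(\mathcal E)\le2n^{-2}$. Indeed, Markov's inequality then gives $\mathbb P(\mathcal E\mid\mathcal F)\le1/n\le\tau$ outside an event of probability $2/n$. Together with (14), this yields (16).

**Part (b).** Let the base learner be the histogram rule, with ties broken by a fair coin. Fix the data and a point $Z_i$ in a tied cell. Choose $Z_j$ in that cell with $Y_j=-Y_i$. The remaining $N-2$ points of the cell have balanced labels.

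Condition on $i\notin S$. Let $w$ be the multiplicity of $j$ in the bag, and let $G$ be $Y_i$ times the sum of the labels drawn from those $N-2$ points. Given $w$, the variable $G$ is symmetric, so the expected signed vote is
$$\mathbb E[\operatorname{sgn}(G-w)\mid w]=-\mathbb P(-w\le G<w\mid w)\le-\tfrac12\mathbf 1\{w\ge1\}\,\mathbb P(|G|\le1\mid w).$$
Given also the number $N'$ of draws from those points, $G$ is a centered and doubled binomial or hypergeometric variable. It is symmetric and unimodal on its lattice, with variance at most $N'$. Chebyshev's inequality and unimodality give $\mathbb P(|G|\le1\mid w,N')\ge c/\sqrt{N'+1}$.

Assumption 1 implies $m\le Cn$, so $\mathbb E[N'\mid w]\le CM$. By (6), $\mathbb P(i\notin S,\,j\in S)\ge p(1-p)$. Jensen's inequality now gives $f_i(Z_i;D)\le-c/\sqrt M$. By Hoeffding's inequality and the condition on $B$, we obtain $\mathbb P(\mathcal E)\le ne^{-cB/M}\le n^{-2}$.

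**Part (c).** We construct a base learner whose mean vote is nearly proportional to (11). Put $m_0=\lfloor\kappa(n-1)/2\rfloor$. For fixed $x$, the score (11) on $n-1$ observations is symmetric. Its Hoeffding decomposition therefore has the form $\sum_{|J|\le4r}\phi_{|J|}(x;Z_J)$. For a set $A$ of $m_0$ of these observations, define
$$G(x;Z_A)=\sum_{J\subseteq A,\ |J|\le4r}w_{|J|}\,\phi_{|J|}(x;Z_J),\qquad w_s=\binom{n-1}s\Big/\binom{m_0}s.$$
The average of $G$ over all such sets $A$ equals $F$. Like $F$, it depends on $Z_j$ only through $V_j\mathbf 1\{X_j\text{ is in the cell of }x\}$, as Step 2 requires.

Since $4r\le m_0/2$, we have $w_s\le C^s$ for $s\le4r$. Orthogonality gives $\mathbb EG^2\le\max_sw_s\cdot\mathbb EF^2$. A sum of $N$ fair signs has eighth moment at most $105N^4$. The binomial cell count satisfies $\mathbb EN^s\le(M+s)^s\le(2M)^s$ for $s\le4r$. Hence, uniformly in $x$,
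$$\mathbb EG^2\le C^r\,r^2\,105^r(2M)^{4r}\le\Gamma,\qquad\Gamma=C_1^rM^{4r},$$
for a constant $C_1$. Put $\Lambda=2n^3\Gamma/\gamma$.

The base learner removes duplicates using the identifiers, and draws $\zeta$ uniformly from $[-1,1]$. If at least $m_0$ observations remain, it chooses a uniform subset $A$ of size $m_0$ and predicts $1$ exactly when $\zeta<G(x;Z_A)/\Lambda$. Otherwise it predicts $1$ exactly when $\zeta<0$.

By (6), $\mathbb E[|S|\mid i\notin S]\ge\kappa(n-1)$. The event $\{i\notin S,\ |S|\ge m_0\}$ therefore has probability $q\ge\kappa^2/2$. On this event, $A$ is uniform among the subsets of $[n]\setminus\{i\}$ of size $m_0$. Clipping $G$ to $[-\Lambda,\Lambda]$ changes it by at most $G^2/\Lambda$, so
$$f_i(Z_i;D)\le\frac q\Lambda\Big(Y_iF_{-i}(X_i)+\frac{\mathbb E_AG(X_i;Z_A)^2}\Lambda\Big).$$
By Markov's inequality, the last fraction is at most $\gamma/2$ for all $i$, except with probability $n^{-2}$. In that case, (15) shows that every point of a tied cell satisfies
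$$f_i(Z_i;D)\le-\frac{q\gamma^2}{4n^3\Gamma}\le-C_2^{-r}n^{-7}$$
for a constant $C_2$. Here we used $\gamma\ge C^{-r}M^{2r-2}$ and $M\le n$.

Choose $c_1$ so that $C_2^{2r}\le B^{1/16}$. Since $B\ge n^{16}$, we then have $Bf_i^2\ge n$. Hoeffding's inequality gives $\mathbb P(\mathcal E)\le n^{-2}+ne^{-n/2}\le2n^{-2}$. ∎

### A.7 Proof of Proposition 1

(a) This is the classical deletion argument (Devroye et al., 1996, Chapter 24). It suffices to bound the probability that deleting $Z_n$ changes the sign of the score at a fixed $x$. A sum of $N$ i.i.d. signs, of any bias, lies in $[-1,1]$ with probability at most $C/\sqrt{N+1}$.

For a kernel with values in $\{0,1\}$, put $w=\mathbb P(K(x,X_1)=1)$ and let $N\sim\mathrm{Bin}(n-1,w)$. The probability in question is at most $Cw\,\mathbb E(N+1)^{-1/2}\le C\sqrt{w/n}$.

For the nearest neighbor rule, $Z_n$ must be among the $k$ nearest points, and their labels must sum to $\pm1$. Given the set of these points' indices and the position of the next point, their labels are i.i.d. The probability is thus at most $(k/n)\,C/\sqrt k\le C/\sqrt n$.

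(b) Let $b$ be the expected absolute change in the loss at $Z$ when one of $n-1$ training points is redrawn. The training sets of $g_{-i}$ and $g_{-n}$ differ in at most one point, so $\mathbb E|\bar L-L(g_{-n})|\le b$. At $\eta=1/(n-1)$, exactly one training point is resampled with probability at least $1/e$. Hence $b\le e\beta(\eta)\le Cd/\sqrt n$ by Lemma 2.

(c) We use the covariance calculation of Soloff et al. (2024a). Fix $D$ and $x$. The variable
$$(1-p)g(x)-g_{-i}(x)=\sum_b(\mathbf 1\{i\in S_b\}-p)\,h_b(x)$$
has variance at most $B$ and mean $Bc_i$, where $c_i=\operatorname{Cov}(\mathbf 1\{i\in S\},h(x))$. By (6), the covariance matrix of the inclusion indicators has operator norm at most one. Hence $\sum_ic_i^2\le1$, and the second moment of this variable, averaged over $i$, is at most $B+B^2/n$.

If $|g(x)|>\theta B$ and the signs of $g(x)$ and $g_{-i}(x)$ differ, the variable exceeds $\kappa\theta B$ in absolute value. Markov's inequality applied to its square completes the proof. ∎
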